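\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of generic identifiability of the species tree from Jukes-Cantor $k$-mer distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts of $k$-mers give distances between sequences that require no alignment. Durden and Sullivant studied the expected values of these distances under the multispecies coalescent, with Jukes-Cantor substitutions and a single unknown population size. They proved that the unrooted binary species tree is generically identifiable on $n\ge 4$ leaves when $k=1$, and on $n\ge 5$ leaves when $k\ge 2$.

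We give a short proof of this theorem. Six distances measured across an edge depend on only five parameters, so they satisfy a polynomial relation, and a relation of least degree distinguishes the trees. The proof needs no Jacobian computation, no toric ideal, and no knowledge of the dimension of the model. We also give short proofs of Durden and Sullivant's two theorems on the numerical parameters, and we show that four leaves do not suffice to identify the tree generically when $k\ge2$.
\end{abstract}

\section{Introduction}

Most methods for inferring a phylogenetic tree start from a sequence alignment, while many alignment programs start from a rough tree. One way out of this circle is to compare unaligned sequences through their $k$-mers, the words of length $k$ that occur in them. This raises the question of whether distances computed from $k$-mers determine the tree under standard models of evolution.

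Allman, Rhodes and Sullivant \cite{ARS} computed the expected squared distance between two vectors of $k$-mer counts and turned it into a consistent estimate of divergence time. Following Daskalakis and Roch \cite{DR}, they estimate the expectation by averaging over blocks of sites. If the blocks are genes, then each block has its own gene tree, which may differ from the species tree. Durden and Sullivant \cite{DS} treated this situation using the multispecies coalescent \cite{RY}, with Jukes-Cantor substitutions and one population parameter $\theta$ for the whole tree. If $\theta$ were known, the expected $k$-mer distances could be converted into a tree metric. Since it is unknown, two trees might explain the same distances with different values of $\theta$. The main theorem of \cite{DS} says that, for unrooted binary trees with generic parameters, this does not happen if there are at least five leaves, or at least four when $k=1$.

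For $k\ge 2$, the proof in \cite{DS} has two stages. The first shows that the numerical parameters are locally identifiable, by finding a nonzero term in the expansion of a $6\times6$ Jacobian determinant and then inducting on the number of leaves. This gives the dimensions of the four- and five-leaf models. The second stage uses these dimensions, the generators of a toric ideal, and an analysis of three orbits of coordinates to decide which variables occur in the equations of a five-leaf model. We know of no other proof in the literature.

The purpose of this paper is to prove the same theorem directly. We look only at the distances from two leaves on one side of an edge to three leaves on the other. A parameter count shows that they satisfy a polynomial relation. On a tree that conflicts with the edge, one of these distances can be moved while the others stay fixed. If the relation held on that tree too, one of its partial derivatives would be a relation of smaller degree. So a relation of least degree distinguishes the two trees.

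Several ingredients come from earlier work. We take from \cite{DS} the observation that the distance within a cherry can be varied alone, the use of leaf symmetries, and the determinant that handles $k=1$. For the expected Hamming distance, which is proportional to the expected $1$-mer distance, see also \cite{DNR}. Polynomial invariants attached to edges go back to Cavender and Felsenstein \cite{CF}, and Allman and Rhodes \cite{AR} used them to prove generic identifiability. Hollering and Sullivant \cite{HS} distinguish other phylogenetic models by showing that suitable invariants exist without finding them, using computations with algebraic matroids. Differentiating a relation of least degree is the device in the classical proof of the Jacobian criterion for algebraic independence \cite[\S3.10]{Hum}.

In Section \ref{sec:model} we describe the model and derive the distance formula. Section \ref{sec:tree} contains the whole proof of the main theorem. The next two sections are not needed for that proof. In Section \ref{sec:local} we reprove local identifiability for $k\ge2$ and $n\ge4$ leaves, and we deduce that the tree is not generically identifiable for $k\ge2$ and $n=4$, as was suspected in \cite{DS}. In Section \ref{sec:two} we reprove that two word lengths together determine the numerical parameters. Section \ref{sec:discussion} discusses the scope of the argument.

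\section{The Expected $k$-mer Distance}\label{sec:model}

In this section, we recall the model of \cite{DS}. We include a derivation of the distance formula of \cite{ARS,DS} to keep the paper self-contained.

Fix integers $1\le k\le m$, and measure time in expected substitutions per site. Consider two species joined by a path of length $t\ge0$ in the species tree. Under the coalescent, two orthologous sequences from these species are separated by time $\tau=t+2s$, where $s$ is exponentially distributed with mean $\theta>0$. Given $\tau$, the Jukes-Cantor model generates $m$ independent sites. At each site both letters are uniform on a four-letter alphabet, and they agree with probability $z=(1+3e^{-4\tau/3})/4$. Let $X_1,X_2\in\R^{4^k}$ record how often each word of length $k$ occurs, at consecutive sites, in the two sequences. We put $x=e^{-4t/3}$ and $f_k(x,\theta)=\E\|X_1-X_2\|^2$.

\begin{proposition}[\cite{ARS,DS}]
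Let $z_{x,\theta}(v)=(1+3xv^{8\theta/3})/4$ for $0<v<1$. Then
\begin{align}
f_k(x,\theta)&=2(m-k+1)\left(1-\int_0^1 z_{x,\theta}(v)^k\,dv\right)\label{eq:integral}\\
&=2(m-k+1)\left(1-\frac1{4^k}\sum_{h=0}^k\binom kh\frac{(3x)^h}{1+8h\theta/3}\right).\label{eq:rational}
\end{align}
In particular, $f_k$ is a rational function, and it is strictly decreasing in $x$ for $x,\theta>0$.
\end{proposition}

\begin{proof}
Condition on $\tau$. The inner product $\langle X_1,X_2\rangle$ counts the pairs of starting positions, one in each sequence, at which the same $k$-mer begins. For equal positions this has probability $z^k$. For unequal positions it has probability $4^{-k}$, because when the words are compared from left to right, each comparison brings in a uniform letter from a site not used before. The same holds for $\langle X_1,X_1\rangle$ and $\langle X_2,X_2\rangle$ with $z=1$. The unequal positions therefore cancel, and $\|X_1-X_2\|^2$ has conditional mean $2(m-k+1)(1-z^k)$. Writing $s=-\theta\log v$ with $v$ uniform on $(0,1)$ gives \eqref{eq:integral}, and the binomial theorem gives \eqref{eq:rational}.
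\end{proof}

Now let $T$ be an unrooted binary tree with leaf set $[n]$. An edge $e$ of length $w_e\ge0$ has \emph{weight} $a_e=e^{-4w_e/3}\in(0,1]$. Let $P(i,j)$ be the path between leaves $i$ and $j$, and put $x_{ij}=\prod_{e\in P(i,j)}a_e$. The expected distances $p_{ij}=f_k(x_{ij},\theta)$ define a rational map
\[
\phi_{k,T}:\ \Theta_T=(0,1]^{2n-3}\times\R_{>0}\longrightarrow\R^{\binom n2},\qquad (a,\theta)\longmapsto (p_{ij})_{i<j}.
\]
Its image is the \emph{model} $\M_{k,T}$.

\section{Identifiability of the Species Tree}\label{sec:tree}

In this section, we prove the main theorem. We use the same notion of identifiability as \cite[Definition 4.1]{DS}.

\begin{definition}
The tree is \emph{generically identifiable} from $k$-mer distances on $n$ leaves if any two distinct unrooted binary trees $T,T'$ with leaf set $[n]$ satisfy
\[
\dim(\M_{k,T}\cap\M_{k,T'})<\min(\dim\M_{k,T},\,\dim\M_{k,T'}).
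\]
\end{definition}

These sets are semialgebraic. Recall that the dimension of a semialgebraic set $S$ is the Krull dimension of $\R[p]/I(S)$, where $I(S)$ is the ideal of polynomials vanishing on $S$ \cite[\S2.8]{BCR}.

Let $r=4$ if $k=1$, and let $r=5$ if $k\ge2$. For indeterminates $u_1,\dots,u_r$ and $\theta$, form the $2\times(r-2)$ matrix
\[
F(u,\theta)=\big(f_k(u_iu_j,\theta)\big),\qquad i\in\{1,2\},\quad j\in\{3,\dots,r\}.
\]
By a \emph{relation} we mean a real polynomial $R$ in the corresponding variables $p_{ij}$ such that the rational function $R(F(u,\theta))$ is zero.

\begin{lemma}\label{lem:relation}
There is a relation $R$ such that $\partial R/\partial p_{13}$ is not a relation.
\end{lemma}

\begin{proof}
We first find a nonzero relation. If $k\ge2$, the six entries of $F$ are rational functions of the five quantities
\[
u_2/u_1,\quad u_1u_3,\quad u_1u_4,\quad u_1u_5,\quad \theta,
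\]
so they are algebraically dependent. If $k=1$, then $f_1(x,\theta)-3m/2$ is $x$ times a function of $\theta$, so the $2\times2$ determinant $\det(p_{ij}-3m/2)$ is a relation.

Now take a nonzero relation $R$ of least total degree. It is not constant. Permuting rows and columns takes relations to relations, so we may assume that $R$ involves $p_{13}$. Then $\partial R/\partial p_{13}$ is nonzero and has smaller degree, so it is not a relation.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.6]{DS}}]\label{thm:main}
The tree is generically identifiable from $k$-mer distances when $k=1$ and $n\ge4$, and when $k\ge2$ and $n\ge5$.
\end{theorem}

\begin{proof}
Let $T\ne T'$ be binary trees on $n\ge r$ leaves. Distinct binary trees induce different trees on some set of four leaves \cite{SS}. Hence some edge $e$ of $T$ and some internal edge $e'$ of $T'$ split the leaves as $A|B$ and $C|D$, respectively, in such a way that each of $A,B$ meets each of $C,D$. Name the sides so that $B\cap D$ is a largest of the four intersections. Since $n\ge r$, we can renumber the leaves so that
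\[
1\in A\cap C,\qquad 2\in A\cap D,\qquad 3\in B\cap C,\qquad 4,\dots,r\in B\cap D.
\]
We claim that the polynomial $R$ of Lemma \ref{lem:relation} vanishes on $\M_{k,T}$ but not on $\M_{k,T'}$.

Given weights on $T$, fix an endpoint of $e$ and let $u_i$ be the product of the weights on the path from that endpoint to leaf $i$. Every path from $i\in A$ to $j\in B$ passes through $e$, so $x_{ij}=u_iu_j$. Thus $R$ vanishes on $\M_{k,T}$.

Suppose that $R$ also vanishes on $\M_{k,T'}$. Fix $u\in(0,1)^r$ and $\theta>0$, and let $\lambda$ range over $[\max(u_1,u_3),1]$. On $T'$, give $e'$ the weight $\lambda$, give the pendant edges at leaves $1,\dots,r$ the weights
\[
u_1/\lambda,\quad u_2,\quad u_3/\lambda,\quad u_4,\ \dots,\ u_r,
\]
and give all other edges weight $1$. For $i\in\{1,2\}$ and $j\in\{3,\dots,r\}$ we get
\[
(x_{ij})=\begin{pmatrix}u_1u_3/\lambda^2&u_1u_4&u_1u_5\\ u_2u_3&u_2u_4&u_2u_5\end{pmatrix},
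\]
with the last column omitted if $r=4$. At $\lambda=1$ the matrix $(p_{ij})$ is $F(u,\theta)$. As $\lambda$ decreases, $p_{13}$ strictly decreases and the other entries stay fixed. Since $R$ vanishes along this segment, $\partial R/\partial p_{13}$ vanishes at $F(u,\theta)$. This holds for all $(u,\theta)$ in a nonempty open set, so $\partial R/\partial p_{13}$ is a relation. This contradiction proves the claim.

It follows that $I(\M_{k,T}\cap\M_{k,T'})$ strictly contains $I(\M_{k,T'})$. The latter ideal is prime, being the kernel of the homomorphism $\R[p]\to\R(a,\theta)$ defined by $\phi_{k,T'}$. Any chain of prime ideals containing the former can be lengthened by adding the latter, so $\dim(\M_{k,T}\cap\M_{k,T'})<\dim\M_{k,T'}$. Exchanging $T$ and $T'$ completes the proof.
\end{proof}

The proof also describes the exceptional parameters. If $\phi_{k,T'}(a,\theta)$ lies in $\M_{k,T}$, then $(a,\theta)$ is a zero of the nonzero rational function $R\circ\phi_{k,T'}$. So, under the hypotheses of the theorem, the distances determine the tree for all parameters outside a proper algebraic subset.

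\section{Local Identifiability of the Numerical Parameters}\label{sec:local}

In this section, we give a short proof of the local identifiability theorem of \cite{DS}, and we use it to show that the bound $n\ge5$ in Theorem \ref{thm:main} is sharp.

A rational map is \emph{generically finite-to-one} if every point outside some proper algebraic subset of its domain lies in a finite fiber. We use two standard facts. First, a rational map is generically finite-to-one if its Jacobian has full column rank at one point, and hence generically (see, for example, \cite{LDH}). Second, real numbers $w_e$ on the edges of a tree with no vertex of degree two are determined by the path sums $t_{ij}=\sum_{e\in P(i,j)}w_e$. Indeed,
\begin{equation}\label{eq:edge}
2w_e=t_{ii'}+t_{jj'}-t_{ij}-t_{i'j'},
\end{equation}
where $P(i,j)$ and $P(i',j')$ avoid $e$ and pass through its two respective endpoints. If an endpoint is a leaf, we use the trivial path at that leaf.

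\begin{theorem}[{\cite[Theorem 3.3 and Corollary 3.4]{DS}}]\label{thm:local}
If $k\ge2$ and $T$ is a binary tree with $n\ge4$ leaves, then $\phi_{k,T}$ is generically finite-to-one.
\end{theorem}

\begin{proof}
Fix $\theta>0$ and put $b_h=h\binom kh3^h/(1+8h\theta/3)$. By \eqref{eq:rational},
\[
\rho(x):=-\frac{\partial f_k/\partial\theta}{x\,\partial f_k/\partial x}
=\frac{\sum_{h=1}^k \frac{8}{3+8h\theta}\,b_hx^{h-1}}{\sum_{h=1}^k b_hx^{h-1}}.
\]
The last expression is continuous on $[0,1]$. It is not constant, because $k\ge2$ and the factors $8/(3+8h\theta)$ are distinct.

A vector $(\dot a,\dot\theta)$ lies in the kernel of the Jacobian at $(a,\theta)$ exactly when
\[
\sum_{e\in P(i,j)}\dot a_e/a_e=\rho(x_{ij})\,\dot\theta\qquad\text{for all }i<j.
\]
Number the leaves so that some edge separates $1,2$ from $3,4$. The paths $P(1,3)$ and $P(2,4)$ together use each edge as often as $P(1,4)$ and $P(2,3)$ do. Hence $\Delta\dot\theta=0$, where
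\[
\Delta=\rho(x_{13})+\rho(x_{24})-\rho(x_{14})-\rho(x_{23}).
\]
If $\Delta\ne0$, then $\dot\theta=0$, and $\dot a=0$ by \eqref{eq:edge}. So it suffices to find one point with $\Delta\ne0$.

Choose $x\in(0,1)$ with $\rho(x)\ne\rho(1)$. Give the pendant edges at $1$ and $3$ the weights $x$ and $y$, and give all other edges weight $1$. Then $\Delta=\rho(xy)+\rho(1)-\rho(x)-\rho(y)$, which tends to $\rho(1)-\rho(x)\ne0$ as $y\to0$.
\end{proof}

At the point just found, every internal edge has weight $1$. This lets us settle the four-leaf case, which is raised in \cite[Section 4]{DS}.

\begin{proposition}\label{prop:four}
If $k\ge2$, the models of any two binary trees with leaf set $[4]$ share a nonempty open subset of $\R^6$. Hence the tree is not generically identifiable when $k\ge2$ and $n=4$.
\end{proposition}

\begin{proof}
For each of the three trees, let $a_1,\dots,a_4$ be the pendant weights and $a_5$ the internal weight. The three parametrizations extend to $\R_{>0}^6$ and agree on the hyperplane $H=\{a_5=1\}$. By the proof of Theorem \ref{thm:local}, each of their Jacobian determinants restricts to a nonzero rational function on $H$. So there is a point $q\in H$, with $a_1,\dots,a_4\in(0,1)$ and $\theta>0$, at which none of them vanishes. Two of the three determinants have the same sign at $q$, say those of $T$ and $T'$.

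By the inverse function theorem, $g=\phi_{k,T'}^{-1}\circ\phi_{k,T}$ is a diffeomorphism near $q$ that fixes $H$ pointwise. Its Jacobian determinant at $q$ is positive and equals $\partial g_5/\partial a_5$. Therefore $g$ sends points near $q$ with $a_5<1$ to points near $q$ with $a_5<1$. The images of these points under $\phi_{k,T}$ form an open set contained in both models. Renumbering the leaves gives the same conclusion for the other two pairs of trees.
\end{proof}

\section{Identifiability from Two Word Lengths}\label{sec:two}

In this section, we show that the expected distances for two values of $k$ determine $x$ and $\theta$. The proof in \cite{DS} analyzes the coefficients of a Jacobian determinant and applies the Gale-Nikaido univalence theorem. We instead read \eqref{eq:integral} as a moment and use a single-crossing argument of the kind developed by Karlin and Novikoff \cite{KN}.

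\begin{theorem}[{\cite[Theorem 5.1]{DS}}]\label{thm:two}
For $1\le k<l\le m$, the map $(x,\theta)\mapsto(f_k(x,\theta),f_l(x,\theta))$ is injective on $(0,1]\times\R_{>0}$.
\end{theorem}

\begin{proof}
Suppose that distinct points $(x_1,\theta_1)$ and $(x_2,\theta_2)$, with $\theta_1\ge\theta_2$, have the same image. By \eqref{eq:integral}, the strictly increasing functions $z_i=z_{x_i,\theta_i}$ satisfy $\int_0^1z_1^k=\int_0^1z_2^k$ and $\int_0^1z_1^l=\int_0^1z_2^l$. In particular, they take a common value $c$ at some $v_0\in(0,1)$. The difference $z_1(v)-z_2(v)$ has the sign of $x_1v^{8(\theta_1-\theta_2)/3}-x_2$. Since the two points are distinct, it follows that $\theta_1>\theta_2$ and that
\[
z_1<z_2<c\ \text{ on }(0,v_0),\qquad c<z_2<z_1\ \text{ on }(v_0,1).
\]
The function $\psi(z)=z^l/l-c^{l-k}z^k/k$ is strictly decreasing on $(0,c]$ and strictly increasing on $[c,\infty)$. Hence $\psi(z_1)>\psi(z_2)$ except at $v_0$. But the two moment equations give $\int_0^1\psi(z_1)=\int_0^1\psi(z_2)$, a contradiction.
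\end{proof}

\begin{corollary}[{\cite[Corollary 5.2]{DS}}]
Let $1\le k<l\le m$. On a tree with at least two leaves and no vertex of degree two, the expected $k$-mer and $l$-mer distances together determine $\theta$ and all edge lengths.
\end{corollary}

\begin{proof}
Theorem \ref{thm:two} gives $\theta$ and every $t_{ij}=-\frac34\log x_{ij}$. Now apply \eqref{eq:edge}.
\end{proof}

\section{Discussion}\label{sec:discussion}

With $r=5$, the argument of Section \ref{sec:tree} uses only two properties of $f_k$: it is a rational function of $x$ and $\theta$ defined on $(0,1]\times\R_{>0}$, and it is strictly monotone in $x$. The binary tree is therefore generically identifiable on $n\ge5$ leaves for any distance formula with these properties. Proposition \ref{prop:four} shows that five cannot be replaced by four in this statement.

As in \cite{DS}, the polynomial that distinguishes two trees is not written down for $k\ge2$, and it would be useful to know its degree. The proof also depends on all pairs of species sharing the same $\theta$. It does not address models in which the population size varies from branch to branch.

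\end{document}
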